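\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\title{\LARGE\bf A Short Proof of the Algebraic Characterization of Consensus
for Linear Networked Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{exa}{Example}[section]
\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Wang, Shi, Xiao and Wang
that characterizes the finite-dimensional time-invariant systems $\dot x=Ax$
reaching consensus from every initial state. The proof factors one polynomial
and repeats one first-order estimate. It needs no canonical form, no
decomposition of the state space, no expansion of $e^{At}$ into modes and no
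prior stability theorem, and it produces the consensus function along the way.
We then deduce the same authors' criteria for average consensus and for
consensus under similarity transformations. Finally, we give a direct proof of
their switching theorem, which concerns finitely many subsystems with positive
definite couplings that commute with common positive definite consensus weights.
\end{abstract}

\section{INTRODUCTION}

Vehicles in a formation, mobile robots and other groups of interacting agents
often have to agree on a common state. When the interaction is linear and fixed,
the whole network is described by one equation $\dot x=Ax$. It is then natural
to ask which matrices $A$ lead to agreement, and what the agents agree on.

Olfati-Saber and Murray \cite{OM} studied these questions for scalar agents
through graph Laplacians. Wang, Shi, Xiao and Wang \cite{WSXW} allowed vector
states and an arbitrary real matrix. Their main theorem
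\cite[Theorem 2.1]{WSXW} says that consensus is reached from every initial state
exactly when $A$ and $A^2$ have the same range, the nonzero eigenvalues of $A$
have negative real parts, and the agents agree at every equilibrium. Its
analytic content is the classical criterion for $e^{At}$ to converge, a property
called semistability \cite{BB,KT}.

The proof in \cite{WSXW} rests on the Jordan canonical form. One can use
generalized eigenspaces instead, or the expansion of $e^{At}$ in the components
of $A$, as Chebotarev and Agaev \cite{CA} do for Laplacians. More elementary
routes obtain an expansion of the solutions by induction on the dimension
\cite[Section 5.2.1]{HJ}, or from the Cayley--Hamilton theorem together with
partial fractions \cite{O} or an auxiliary triangular system \cite{P}. All of
these first describe the general solution and then estimate its terms. Another
route is to split off the null space and apply the spectral mapping theorem and
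Gelfand's formula to the rest, as is done for stable operators in \cite{N}.

The proof below does without these intermediate results. We merge the range and
eigenvalue conditions into one: every eigenvector lying in the range of $A$ has
an eigenvalue with negative real part. A single test solution shows that this is
necessary. For sufficiency, take a nonzero polynomial $q$ of least degree with
$Aq(A)=0$. The merged condition puts its roots in the open left half-plane. The
quantity $q(A)x(t)$ is constant, and removing the factors of $q$ one at a time
preserves convergence. Beyond basic linear algebra, the tools are the
fundamental theorem of algebra and the solution of $\dot u=\lambda u+f$.

The ingredients are classical. The closest earlier method is that of Putzer
\cite{P}, from which we take the partial products of linear factors and the use
of a chain of first-order equations. We apply the factors to the solution
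itself, so there is no expansion formula to verify, and no equation of our chain
involves the eigenvalue zero. The least-degree step is the usual argument that
roots of a minimal polynomial are eigenvalues; compare \cite{Ax}. The estimate
is a form of the familiar exercise that $f+f'\to c$ implies $f\to c$ \cite{H}.
The formulas for the limit are known formulas for the eigenprojection at zero
\cite{AC}, and minimal polynomials are used to compute discrete-time consensus
values in \cite{SH}. Our contribution is the arrangement of these ideas into a
short self-contained proof.

Section 2 contains the definitions and the complete proof of the main theorem.
The later sections recover further results of \cite{WSXW}: Section 3 treats
consensus functions and average consensus, Section 4 similarity transformations,
and Section 5 switching. Section 6 concludes.

\section{PRELIMINARIES AND THE MAIN THEOREM}

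Consider $n\ge2$ agents with states $x_i\in\R^m$, governed by
\begin{equation}\label{sys}
 \dot x=Ax,\qquad x=[x_1^T,\dots,x_n^T]^T,\qquad A\in\R^{mn\times mn}.
\end{equation}
We write $R(\cdot)$ for the range and $N(\cdot)$ for the null space, and put
\[
 H=[I_m,\dots,I_m]^T\in\R^{mn\times m}.
\]
Thus $R(H)$ is the set of states with $x_1=\dots=x_n$. System (\ref{sys})
{\it solves a consensus problem} if, for every initial state, the solution
converges to a Lyapunov stable equilibrium in $R(H)$. Writing this limit as
$H\chi(x(0))$ defines the {\it consensus function} $\chi:\R^{mn}\to\R^m$. The
case $\chi(x)=\frac1n\sum_i x_i$ is called {\it average consensus}.

\begin{thm}[{\cite[Theorem 2.1]{WSXW}}]\label{main}
System (\ref{sys}) solves a consensus problem if and only if
\begin{enumerate}
\item[\rm(i)] $R(A)=R(A^2)$;
\item[\rm(ii)] every nonzero eigenvalue of $A$ has negative real part;
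\item[\rm(iii)] $N(A)\subseteq R(H)$.
\end{enumerate}
\end{thm}

\begin{proof}
Conditions (i) and (ii) together say that, for $v\in\C^{mn}$ and $\lambda\in\C$,
\begin{equation}\label{star}
 w=Av\ne0\ \text{ and }\ Aw=\lambda w\quad\Longrightarrow\quad\re\lambda<0.
\end{equation}
Indeed, for $\lambda\neq0$ every eigenvector $w$ has this form, with
$v=w/\lambda$. For $\lambda=0$, (\ref{star}) says that $A^2v=0$ forces $Av=0$,
that is, $\rank A^2=\rank A$.

{\it Necessity}. Every real solution tends to an equilibrium, so
$\dot x=Ax\to0$. By linearity this holds for complex solutions too. With $v,w$
as in (\ref{star}), the solution starting at $v$ has $\dot x=e^{\lambda t}w$,
so $\re\lambda<0$. A solution starting in $N(A)$ is its own limit, which gives
(iii).

{\it Sufficiency}. The matrices $A,A^2,\dots$ are linearly dependent, so
$Aq(A)=0$ for some nonzero complex polynomial $q$. Take $q$ of least degree. If
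$q(z)=(z-\lambda)p(z)$, then $Ap(A)\ne0$, and (\ref{star}) applies to any
nonzero column $w$ of $Ap(A)$. Hence there is $\alpha>0$ such that the roots
$\lambda_1,\dots,\lambda_k$ of $q$, listed with multiplicity, satisfy
$\re\lambda_j<-\alpha$. Scale $q$ so that $q(0)=1$, and put
\[
 P_0=I,\qquad P_j=(I-A/\lambda_j)P_{j-1},\qquad P=P_k=q(A).
\]
Let $U_j(t)=P_je^{At}-P$. Then $U_k=0$, because $PA=0$. The definition of $P_j$
gives $\dot U_{j-1}=\lambda_j(U_{j-1}-U_j)$, so
\[
 U_{j-1}(t)=e^{\lambda_jt}U_{j-1}(0)
 -\lambda_j\int_0^te^{\lambda_js}U_j(t-s)\,ds .
\]
Since $\int_0^\infty|e^{\lambda_js}|e^{\alpha s}ds<\infty$, the bound
$U_j=O(e^{-\alpha t})$ on $t\ge0$ implies $U_{j-1}=O(e^{-\alpha t})$. Descending
from $U_k$ to $U_0$, we obtain
\begin{equation}\label{lim}
 e^{At}=P+O(e^{-\alpha t}).
\end{equation}
Thus $P$ is real and $x(t)\to Px(0)$. As $AP=0$, this limit lies in
$N(A)\subseteq R(H)$. It is Lyapunov stable because $e^{At}$ is bounded for
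$t\geq0$.
\end{proof}

\begin{rmk}
Two points of wording in \cite{WSXW} need comment. First, (iii) appears there in
a separate sentence, but is used as a hypothesis for sufficiency; $A=0$ shows
that it must be one. Second, the limit is called asymptotically stable there. If
$A$ is singular no equilibrium is isolated, so the term has to be read as
convergence of solutions, as it is in the proof in \cite{WSXW}. Our necessity
argument uses only convergence, so the theorem holds whether or not Lyapunov
stability is included in the definition.
\end{rmk}

\begin{rmk}
The proof has a reading in terms of agents. The complex vectors $y_j=P_jx$
satisfy
\[
 \dot y_k=0,\qquad \dot y_{j-1}=-\lambda_j(y_j-y_{j-1}),\qquad y_0=x .
\]
The state of the whole network is therefore the last follower in a chain whose
leader stands still.
\end{rmk}

The criterion can also be stated through dimensions. The blocks of $AH$ are the
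block row sums of $A$, denoted by $C_{ii}$ in \cite{WSXW}.

\begin{thm}[{\cite[Theorem 2.2]{WSXW}}]\label{dim}
System (\ref{sys}) solves a consensus problem if and only if {\rm(ii)} holds and
$\dim N(A)=\dim N(A^2)=\dim N(AH)$.
\end{thm}

\begin{proof}
The first equality is (i). The matrix $H$ maps $N(AH)$ bijectively onto
$N(A)\cap R(H)$, so $\dim N(A)=\dim N(AH)$ is (iii).
\end{proof}

\section{THE FORM OF THE CONSENSUS FUNCTION}

\subsection{Invariance and Construction}

Suppose that (\ref{sys}) solves a consensus problem. By (\ref{lim}),
$H\chi(x)=Px$, so
\[
 \chi(x)=\tfrac1nH^TPx .
\]
Thus $\chi$ is linear, and it is constant along solutions because $PA=0$. Since
$P=q(A)$ and $q(0)=1$, the matrix $P$ fixes all right and left null vectors of
$A$. In particular $R(P)=N(A)$. These facts give two ways to find $P$, both
known for eigenprojections \cite[Theorem 1 and Section 2(l)]{AC}.

\begin{thm}\label{form}
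Let (\ref{sys}) solve a consensus problem, and let $r=\dim N(A)$.
\begin{enumerate}
\item[\rm(a)] If $g$ is a polynomial with $Ag(A)=0$ and $g(0)=1$, then $P=g(A)$.
\item[\rm(b)] If $r=0$, then $P=0$. Otherwise $P=K(ZK)^{-1}Z$, where the columns
of $K$ are any basis of $N(A)$ and the rows of $Z$ are any basis of the left
null space of $A$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) The product $g(A)q(A)$ equals both $g(A)q(0)$ and $g(0)q(A)$.

(b) The first assertion follows from $R(P)=N(A)$. For $r>0$ write $P=KY$. Then
$Z=ZP=(ZK)Y$. As $Z$ has rank $r$, the $r\times r$ matrix $ZK$ is invertible,
and $Y=(ZK)^{-1}Z$.
\end{proof}

When $r=m$ we may take $K=H$. Splitting $Z=[Z_1,\dots,Z_n]$ into square blocks
gives
\begin{equation}\label{chi}
 \chi(x)=(Z_1+\dots+Z_n)^{-1}Zx .
\end{equation}
This is Method 1 of \cite{WSXW}, and for $m=1$ it is Method 2.

\subsection{An Example}

\begin{exa}\rm
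Take $m=n=2$ and the matrix of \cite[Example 3.1]{WSXW},
\[
 A=\begin{bmatrix}-1&0&1&0\\1&0&-1&0\\0&1&0&-1\\0&1&0&-1\end{bmatrix}.
\]
Here $N(A)=R(H)$ and $A(I+A+\frac12A^2)=0$. This identity gives (i), and it
gives (ii) because the roots of $1+z+\frac12z^2$ are $-1\pm i$. By
Theorem \ref{form}(a), $P=I+A+\frac12A^2$, and its first two rows yield
\[
 \chi(x)=\frac12\begin{bmatrix}1&1&1&-1\\1&1&-1&1\end{bmatrix}x .
\]
\end{exa}

\subsection{Average Consensus}

\begin{thm}[{\cite[Theorem 3.1]{WSXW}}]\label{ave}
System (\ref{sys}) solves the average consensus problem if and only if
{\rm(ii)} holds, $\rank A=\rank A^2=m(n-1)$, $AH=0$ and $H^TA=0$.
\end{thm}

\begin{proof}
{\it Necessity}. Theorem \ref{main} gives (i) and (ii), and $P=\frac1nHH^T$.
Hence $N(A)=R(P)=R(H)$, which gives $AH=0$ and the ranks. From $PA=0$ we get
$H^TA=0$.

{\it Sufficiency}. The hypotheses give (i), (ii) and $N(A)=R(H)$. So
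Theorem \ref{main} applies, and we may take $Z=H^T$ in (\ref{chi}).
\end{proof}

\section{CONSENSUS UNDER SIMILARITY TRANSFORMATIONS}

Let $0\le r\le m$, and let $M$ be a real matrix of order $mn-r$ whose
eigenvalues have negative real parts. For a real invertible $T$, consider
\begin{equation}\label{sim}
 \dot x=Ax,\qquad A=T^{-1}\diag(0_{r\times r},M)\,T .
\end{equation}
Denote the first $r$ rows of $T$ by $T_+$ and the remaining rows by $T_-$.

\begin{thm}\label{simthm}
System (\ref{sim}) solves a consensus problem if and only if
$\rank(T_-H)=m-r$. It solves the average consensus problem if and only if $r=m$,
$T_-H=0$ and $T_+=[G,\dots,G]$ for some $G\in\R^{m\times m}$.
\end{thm}

\begin{proof}
Condition (ii) holds, and $\dim N(A)=\dim N(A^2)=r$. Since $N(A)=N(T_-)$, we
have $\dim N(AH)=m-\rank(T_-H)$. Theorem \ref{dim} gives the first assertion.

The rows of $T_+$ are a basis of the left null space of $A$. For $r=m$, the
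equation $H^TA=0$ therefore says that $T_+$ and $H^T$ have the same row space,
that is, $T_+=GH^T$; such a $G$ is invertible because $\rank T_+=m$. Also $AH=0$
is equivalent to $T_-H=0$. Theorem \ref{ave} gives the second assertion.
\end{proof}

\begin{rmk}
This contains Theorems 4.1--4.3 of \cite{WSXW}. Split $T$ into $m\times m$
blocks, and suppose that its last $n-1$ block row sums vanish; for $r=m$ this is
exactly $T_-H=0$. Let $T_U$ be the first block row sum, and let $T_D$ be $T$
without its first block row and column. Adding the other block columns to the
first gives $\det T=\det T_U\det T_D$, so the invertibility of $T_U$ and $T_D$
required in \cite{WSXW} is automatic. For every $r\le m$, the matrix $T_-H$
consists of $m-r$ rows of $T_U$ followed by zero rows, and so has rank $m-r$.
\end{rmk}

\section{CONSENSUS UNDER SWITCHING}

Consider finitely many matrices $A_s=[A_{sij}]$, with blocks
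$A_{sij}\in\R^{m\times m}$, and the system
\begin{equation}\label{sw}
 \dot x=A_{s(t)}x .
\end{equation}
The signal $s(t)$ may be any measurable function, and solutions are locally
absolutely continuous. As in \cite{WSXW}, assume that for every $s$:
\begin{enumerate}
\item[1)] $A_sH=0$, and $A_{sij}$ is symmetric positive definite for $i\ne j$;
\item[2)] $\dot x=A_sx$ solves a consensus problem with consensus function
$Fx=\sum_iF_ix_i$, where the $F_i$ are symmetric positive definite and do not
depend on $s$;
\item[3)] $F_iA_{sij}=A_{sij}F_i$ for all $i,j$.
\end{enumerate}
Choose $a>0$ such that $A_{sij}\succeq aI_m$ for all $s$ and all $i\ne j$. We
use the Lyapunov function $V(\delta)=\sum_i\delta_i^TF_i\delta_i$ of \cite{WSXW}
and the usual sum-of-squares identity for Laplacians \cite{OM,WSXW}. Expanding a
square then replaces the eigenvalue and projection argument of \cite{WSXW}, and
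gives an explicit rate.

\begin{thm}[cf.\ {\cite[Theorem 5.1]{WSXW}}]
Under assumptions 1)--3), every solution of (\ref{sw}) converges to $HFx(0)$,
whatever the switching signal. More precisely, $\delta(t)=x(t)-HFx(0)$ satisfies
\[
 V(\delta(t))\le e^{-ant}\,V(\delta(0)),\qquad t\ge0 .
\]
\end{thm}

\begin{proof}
Invariance of the consensus function gives $FA_s=0$. Every point of $R(H)$ is an
equilibrium, so $FH=\sum_iF_i=I_m$. Hence $F\delta=0$ for all $t$, and
$\dot\delta=A_{s(t)}\delta$.

The matrices $W_{ij}=F_iA_{s(t)ij}$ are symmetric by 3), and
$\sum_jW_{ij}=\sum_iW_{ij}=0$. For $i\ne j$ we have $W_{ij}\succeq aF_i$, since
a product of commuting positive semidefinite matrices is positive semidefinite.
Therefore, for almost every $t$,
\begin{align*}
 \dot V=2\sum_{i,j}\delta_i^TW_{ij}\delta_j
 &=-\sum_{i,j}(\delta_i-\delta_j)^TW_{ij}(\delta_i-\delta_j)\\
 &\le-a\sum_{i,j}(\delta_i-\delta_j)^TF_i(\delta_i-\delta_j)
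 =-a\,(nV+\delta^T\delta).
\end{align*}
In the last step the cross terms vanish because $\sum_iF_i\delta_i=0$. Thus
$e^{ant}V(\delta(t))$ is nonincreasing. Since $V$ is positive definite,
$\delta(t)\to0$.
\end{proof}

\section{CONCLUSIONS}

For time-invariant linear networks, the consensus criterion of \cite{WSXW} has
been derived from a polynomial of least degree and a first-order estimate. The
argument makes no distinction between singular and nonsingular matrices, or
between simple and repeated eigenvalues, and it gives the limit, exponential
convergence and Lyapunov stability together. The results on consensus functions
and similarity follow by elementary linear algebra. Under the positivity and
commutation assumptions of \cite{WSXW}, the switching theorem follows from one
differential inequality.

\end{document}
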